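# Learning Subspace Juntas under Factorizable Distributions with Correlational Queries at Almost Every Class Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Under factorizable distributions, intersections of two margin halfspaces can be learned in polynomial time with statistical queries (SQ), but require quasi-polynomial time with correlational statistical queries (CSQ). We ask whether this separation survives when the distribution of each class is fixed and only the class prior, the fraction of positive examples, is perturbed.

We show that it does not. We give a CSQ algorithm that learns any Boolean combination of a constant number of convex sets in a hidden subspace of constant dimension. On every factorizable instance with margin $\gamma$, it reaches error $\epsilon$ in time $\mathrm{poly}(d,1/\gamma,1/\epsilon,1/\delta)$ for all priors outside a set of measure $\delta$. In contrast, every fixed prior admits instances of CSQ complexity $2^{\Omega(d^{1/4})}$. We also characterize, by a geometric condition, the affine-invariant classes of subspace juntas that are efficiently SQ learnable under factorizable distributions. They are exactly the classes that are efficiently CSQ learnable at almost every prior.

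## 1 Introduction

A function $f:\mathbb R^d\to\{\pm1\}$ is a *$k$-subspace junta* if it depends only on the projection $x_V$ of its input onto a subspace $V$ of dimension at most $k$. The standard example is an intersection of $k$ halfspaces. No polynomial-time distribution-free learner is known for this example, even with $k=2$ and an inverse-polynomial margin. Vempala and Xiao [VX11] proposed to learn subspace juntas under *factorizable* distributions, in which $x_V$ is independent of $x_{V^\perp}$.

In this model, Diakonikolas, Ma, Ren and Tzamos [DMRT25] separated two kinds of algorithms. An SQ algorithm may ask for $\mathbf E[q(x,y)]$, for any $q$ bounded by $1$, and receives an answer with adversarial error at most the tolerance $\tau$. A CSQ algorithm may ask only for $\mathbf E[y\,q(x)]$. For intersections of two halfspaces with margin $\gamma$, they proved a quasi-polynomial CSQ lower bound and gave a polynomial-time SQ algorithm.

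Their lower bound rests on an exact cancellation: the two classes have the same low-degree moments and the same probability. This suggests a question.

> *Does the CSQ barrier persist if the distribution of each class is kept fixed and the proportion of positive examples is changed slightly?*

Let $\mathcal F$ be a class of Boolean functions on $\mathbb R^k$, with $k$ constant. We assume that $\mathcal F$ is *affine-invariant*, meaning closed under composition with all affine maps $\mathbb R^k\to\mathbb R^k$, including singular ones. Balls are open unless stated otherwise.

**Definition 1.1 (Factorizable Instances and Class Priors).** An instance of $\mathcal F$ with margin $\gamma$ consists of a subspace $V\subseteq\mathbb R^d$ of dimension at most $k$, its complement $W=V^\perp$, a target $f$, and distributions $D^+,D^-$ on $\{x:|x|\le1\}$, such that:

1. $f(x)=F(\Pi x)$ for some $F\in\mathcal F$ and some linear map $\Pi$ that vanishes on $W$.
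2. $f=\pm1$ on the ball of radius $\gamma$ around every point in the support of $D^\pm$.
3. $D^\pm=\mu^\pm\times D_W$, where $\mu^\pm$ are distributions on $V$ and $D_W$ is a distribution on $W$.

At *prior* $p$, an example is $(x,+1)$ with $x\sim D^+$ with probability $p$, and $(x,-1)$ with $x\sim D^-$ otherwise. A CSQ therefore integrates $q$ against the signed measure
$$\sigma_p=s_p\times D_W,\qquad s_p=p\mu^+-(1-p)\mu^-.$$

Nothing else is assumed about $\mu^\pm$ or $D_W$. The relevant property of $\mathcal F$ is that its two classes cannot be interleaved arbitrarily finely.

**Definition 1.2 (Porous Classes).** The class $\mathcal F$ is *$\eta$-porous* if, for every $F\in\mathcal F$, the unit ball of $\mathbb R^k$ contains a ball of radius $\eta$ that misses the interior of $F^{-1}(1)$ or the interior of $F^{-1}(-1)$. It is *porous* if this holds for some $\eta>0$.

Boolean combinations of $l$ convex sets are $4^{-l}$-porous. Indeed, given a convex set and a ball of radius $\rho$, either the concentric ball of radius $\rho/2$ lies in the set, or a separating hyperplane yields a sub-ball of radius $\rho/4$ outside it. We apply this $l$ times. In particular, arbitrary functions of $k$ halfspaces are porous, and so are polygons with any number of sides.

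**Discussion.** Correlational queries at *two* known priors simulate all statistical queries. Our learner sees only one prior. A fixed nonzero polynomial in $p$ is rarely small, but the later queries of an adaptive learner depend on $p$, so this observation does not answer the question.

In fact, a random prior does not turn CSQ into SQ in general. Consider examples $(i,b,x)\in[m]\times\{\pm1\}\times\{\pm1\}^m$, labeled by a random parity $\chi_S(x)$. In class $\pm$, let $x$ be uniform subject to its label, let $i$ be uniform, and let $b$ have mean $\alpha_i^\pm$. Take $\alpha_i^+=\mathbb 1[i\in S]/10$, and draw each $\alpha_i^-$ uniformly from $[-1,1]$. An SQ learner reads off $S$. At any $p\in[1/3,2/3]$, apart from correlations with $\chi_S$, a CSQ learner sees only the numbers $p\alpha_i^+-(1-p)\alpha_i^-$. These leave most bits of $S$ uniformly random, so the usual lower bound for parities applies.

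**Our Contribution and Technical Overview.** We first show that no particular prior avoids the barrier, and that the barrier can be exponential.

**Theorem 1.3 (CSQ Lower Bound at a Fixed Prior).** *Fix $p\in[1/2,1)$, let $d$ be large, and put $T=2^{d^{1/4}/10}$. Let $\mathcal F$ be the intersections of halfplanes in $\mathbb R^2$, and let $\gamma=1/(3d)$. No CSQ algorithm with $T$ queries of tolerance $1/T$ achieves error $1-p-1/T$ with probability $2/3$ on all instances at prior $p$.*

The constant hypothesis has error $1-p$. For $p<1/2$, the same statement holds with the labels exchanged. Our main result is that reversing the quantifiers removes the barrier: every instance is easy at almost every prior.

**Theorem 1.4 (Main Result).** *Fix $k$ and $\eta>0$. There is a CSQ algorithm whose running time and inverse tolerance are $\mathrm{poly}(d,1/\gamma,1/\epsilon,1/\delta)$, with the following guarantee. For every instance of an $\eta$-porous class, there is a set of priors of measure at most $\delta$, outside which the algorithm outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.*

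The algorithm needs to know neither $p$ nor $\mathcal F$, and the exceptional set does not depend on the errors of the oracle. Thus a random perturbation of the prior of inverse-polynomial size suffices. For a balanced distribution, prior $(1+c)/2$ gives the same oracle as recording the labels as $\pm1+c$. The lower bound of [DMRT25] therefore disappears once the labels are shifted by one small random constant.

For the remaining classes, general statistical queries do not help either.

**Theorem 1.5 (Characterization).** *For an affine-invariant class $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ is porous.*
2. *$\mathcal F$ has a CSQ algorithm with the guarantee of Theorem 1.4.*
3. *$\mathcal F$ has an SQ algorithm that reaches error $\epsilon$ with probability $2/3$, on all instances at all priors, with number of queries and inverse tolerance $\mathrm{poly}(d,1/\gamma,1/\epsilon)$.*

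*Moreover, no CSQ algorithm satisfies (3), provided that both classes of some $F\in\mathcal F$ have nonempty interior.*

Our algorithm treats $\sigma_p$ as if it were a probability distribution. It grows a subspace $U\subseteq V$, using the cumulants of $\sigma_p$ and the dependence of its moments on $x_U$. It can stop only when $s_p$ looks, to high order, like a measure on $U$ times a formal Gaussian on $V\cap U^\perp$. We must show that, for most $p$, this happens only when $x_U$ nearly determines the label.

The difficulty is that $U$ and the Gaussian may vary arbitrarily with $p$. However, they are described by $O(k^2)$ real numbers. If the algorithm stops early at many priors, then two of these priors have nearby descriptions. A Taylor expansion shows that, given $x_U$, *each* class then has the moments of a bounded-degree polynomial times one common Gaussian. Both classes are therefore dense in the same ellipsoid, contradicting porosity.

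**Algorithm 1 (Sketch).**

1. Start with the list containing only the subspace $\{0\}$. Repeat $k$ times: for each $\widehat U$ in the list, add the subspaces returned by $\mathrm{Extend}(\widehat U)$ (Section 3).
2. For each $\widehat U$ in the list, place a fine grid on $\widehat U$ and label each cell by the sign of its $\sigma_p$-mass.
3. Return the hypothesis that correlates best with the labels.

### 1.1 Related Work

**Learning Subspace Juntas.** The closest work is [DMRT25], which handles two halfspaces and arbitrary $D_W$ using label-independent queries. The efficient learner of [VX11] assumes that $D_W$ is Gaussian. Recent algorithms for general low-dimensional concepts assume log-concave marginals [DKM26], or marginals that are smooth with respect to a Gaussian [DIKM26]. Without distributional assumptions, see [KS08, APS26, PV26] for algorithms and [Tie24] for lower bounds. Under Gaussian marginals, [DIKR25, DLB25] characterize learnability through conditional moments. We borrow their strategy of conditioning on the directions found so far.

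**Independent Component Analysis.** Diagonalizing a random contraction of a tensor goes back to Jennrich, and [DMRT25] use it to separate $V$ from an arbitrary $W$. Derivatives of the logarithm of the Fourier transform are used in [GVX14]. Section 3 adapts these tools to signed measures. The main new argument is in Section 2.

**SQ Model and CSQ Model.** The SQ model is due to Kearns [Kea98]. It is equivalent to the CSQ model when the marginal is known [BF02], and CSQ algorithms capture evolvability [Fel08]. Other separations for unknown marginals appear in [Fel11, DKR25]. Random perturbations are known to remove barriers to learning when all $d$ means of a product or Gaussian distribution are perturbed [KST09, CMM25]. We perturb a single number and leave both class distributions unchanged.

**Organization.** Section 2 bounds the set of exceptional priors. Section 3 describes how new directions are found, and Section 4 proves Theorems 1.4 and 1.5. The lower bounds are proved in Appendix A.

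## 2 Structural Result for Class Priors

We write $P_U$ for the orthogonal projection onto $U$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a signed measure $s$, let $\widehat s(\zeta)=\int e^{i\zeta\cdot z}\,ds(z)$. The function $\widehat s_p$ is entire, and $|\widehat s_p(\zeta)|\le e^{|\mathrm{Im}\,\zeta|}$.

For $v\in\mathbb R$, possibly negative, define Hermite polynomials by
$$e^{tx-vt^2/2}=\sum_{j\ge0}H_j(x;v)\,t^j/j!.$$
For $g\sim\mathcal N(0,1)$ and $w\ge0$, the generating function gives
$$H_j(cx;c^2v)=c^jH_j(x;v),\qquad \mathbf E\,H_j(x+\sqrt w\,g;\,v+w)=H_j(x;v).\tag{1}$$

Let $\ell=12k^2$, let $N$ be the constant of Lemma 2.4 below, and set
$$M=N+\ell,\qquad n=\lceil\max\{d,1/\gamma,1/\epsilon,2/\delta,n_0\}\rceil,\qquad r=n^{-4M-6k}.$$
Here $n_0$ is a sufficiently large constant. All constants in Sections 2–4 depend only on $k$ and $\eta$, and $o(1)$ refers to $n\to\infty$. For $U\subseteq V$, we always write $E=V\cap U^\perp$.

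**Definition 2.1 (Flattening).** Let $U\subseteq V$ and $b\in E$. Let $\Sigma$ be a symmetric operator on $V$ that vanishes on $U$, and assume $|b|,\|\Sigma\|\le n^3$. Put $Q(\theta)=ib\cdot\theta-\theta^\top\Sigma\theta/2$. The triple $(U,b,\Sigma)$ *flattens* $s$ if
$$|\widehat s(\xi+\theta)-\widehat s(\xi)e^{Q(\theta)}|\le r^M$$
for all $\xi\in U$ with $|\xi|\le2n^3$ and all $\theta\in E$ with $|\theta|\le2r$.

Since $s$ is signed, we do not require $\Sigma$ to be positive semidefinite.

**Definition 2.2 (Exceptional Priors).** A subspace $U\subseteq V$ is *ambiguous* if, for some $z_0\in U$, the set $\{z:|z_U-z_0|\le n^{-2}\}$ has mass at least $n^{-6k}$ under both $\mu^+$ and $\mu^-$. A prior $p$ is *exceptional* if $|2p-1|<1/n$, or if $s_p$ is flattened by a triple whose subspace is ambiguous.

**Theorem 2.3.** *For every instance of an $\eta$-porous class, the exceptional priors are covered by finitely many intervals of total length at most $2/n$.*

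The proof uses two lemmas.

**Small Hermite Moments Force a Dense Support.** The first lemma places no condition on the Hermite moments of degree below $\ell$.

**Lemma 2.4.** *There is an integer $N=N(k,\eta)\ge\ell$ with the following property. Let $Y$ be a random vector in $\mathbb R^e$, $1\le e\le k$, with finite moments. Suppose that $|\mathbf E\,H_j(w\cdot Y;1)|\le1/N$ for all unit vectors $w$ and all $\ell\le j\le N$. Then $\Pr[Y\in B]\ge1/N$ for every ball $B$ of radius $\eta$ inside the unit ball.*

*Proof.* Otherwise, for some fixed $e$ and infinitely many $N$, there are counterexamples $Y_N,B_N$. For even $j\ge\ell$ we have $x^j\le2H_j(x;1)+O_j(1)$, so $\mathbf E|Y_N|^j$ is bounded uniformly over $N\ge j$. Along a subsequence, the centers of $B_N$ converge, and $Y_N$ converges to some $Y$ in distribution and in all moments. Hence $\mathbf E\,H_j(w\cdot Y;1)=0$ for all unit $w$ and all $j\ge\ell$.

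Consider the formal power series $e^{-|\theta|^2/2}\sum_i\mathbf E(\theta\cdot Y)^i/i!$. Its part of degree $j$ is $\mathbf E\,H_j(\theta\cdot Y;|\theta|^2)/j!$, which vanishes for $j\ge\ell$ by (1). The series is therefore a polynomial $P$. It follows that the moment series of $Y$ converges everywhere, and that $Y$ has characteristic function $P(i\theta)e^{-|\theta|^2/2}$.

Thus the density of $Y$ is a nonzero polynomial times the Gaussian density, and every ball has positive probability. But one fixed ball $B$ of radius $\eta/2$ eventually lies in all the $B_N$. So $\Pr[Y\in B]\le\liminf\Pr[Y_N\in B]=0$, a contradiction. ∎

**Two Nearby Flattenings Control Both Classes.** In the second lemma, the two triples may be much farther apart than the two priors. This is what will allow a pigeonhole argument.

**Lemma 2.5.** *Suppose that $(U,b,\Sigma)$ flattens $s_p$, that $(U',b',\Sigma')$ flattens $s_{p'}$, and that*
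$$\|P_U-P_{U'}\|,\ |b-b'|,\ \|\Sigma-\Sigma'\|\le r^2,\qquad |p-p'|\ge r^{\ell-1}.$$
*Then for all $\xi\in U$ with $|\xi|\le n^3$, all unit vectors $u\in E$, and all $\ell\le j\le N$,*
$$\int e^{i\xi\cdot z}H_j\big(u\cdot(z-b);\,u^\top\Sigma u\big)\,d\mu^\pm(z)=O(r).\tag{2}$$

*Proof.* For a signed measure $s$, let $G_s(t)=\widehat s(\xi+tu)e^{-Q(tu)}$. Its coefficient of $t^j$ is $i^j/j!$ times the integral in (2), taken against $s$. We claim that this coefficient is $O(r^\ell)$ for $s=s_{p'}$.

Let $E'$ and $Q'$ correspond to the second triple. Write $\zeta=\xi+tu$, so that $Q(\zeta)=Q(tu)$, and define the entire function
$$J(t)=\widehat s_{p'}(P_{U'}\zeta)\,e^{Q'(\zeta)-Q(\zeta)}.$$
Let $t$ be complex with $|t|\le1/r$. Since $|P_{U'}u|\le r^2$, the first factor is at most $e^r$ in modulus. Since $|\zeta|\le2/r$, we have $|Q'(\zeta)-Q(\zeta)|\le r^2(|\zeta|+|\zeta|^2)=O(1)$. So $J=O(1)$ on this disc. By Cauchy's estimate, its coefficient of $t^j$ is $O(r^j)=O(r^\ell)$.

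Next let $t\in[-r,r]$. Then $|P_{U'}\zeta|\le2n^3$ and $|P_{E'}\zeta|\le r+r^2n^3\le2r$. The second flattening therefore gives
$$G_{s_{p'}}(t)-J(t)=O(r^M).$$
The same difference is $O(1)$ on the complex disc $|t|\le n^{-3}$. Hence its Taylor polynomial of degree $M$ is $O(r^M+(rn^3)^{M+1})=O(r^M)$ on $[-r,r]$. By equivalence of norms on polynomials of degree $M$, its coefficient of $t^j$ is $O(r^{M-j})=O(r^\ell)$. This proves the claim.

The same argument, with both triples equal to $(U,b,\Sigma)$, gives the bound for $s=s_p$. The lemma now follows by linearity from
$$\mu^+=\frac{(1-p')s_p-(1-p)s_{p'}}{p-p'},\qquad \mu^-=\frac{p's_p-ps_{p'}}{p-p'}.\qquad∎$$

*Proof of Theorem 2.3.* In a fixed orthonormal basis of $V$, a triple $(P_U,b,\Sigma)$ consists of at most $3k^2$ numbers in $[-n^3,n^3]$. Partition this range into boxes of side $r^2/k$. There are at most $r^{-9k^2}$ boxes. Assign to each exceptional prior with $|2p-1|\ge1/n$ the box of one triple that witnesses it.

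It suffices to show that two priors in the same box differ by less than $r^{\ell-1}$. The total length is then at most $1/n+r^{\ell-1-9k^2}\le2/n$.

Suppose that this fails. By Lemma 2.5, (2) holds for a triple $(U,b,\Sigma)$ such that $U$ is ambiguous at some point $z_0$. We have $E\ne\{0\}$, since otherwise two oppositely labeled support points would lie within distance $2n^{-2}<\gamma$.

*Step 1: localization.* Let $\phi(z)=\exp(-n^4|z_U-z_0|^2/2)$. Then $\phi(z)=\mathbf E_\xi\,e^{i\xi\cdot(z-z_0)}$ for $\xi\sim\mathcal N(0,n^4I_U)$, and ambiguity gives $\int\phi\,d\mu^\pm\ge n^{-6k}/2$. Let $\lambda^\pm$ be the probability measure proportional to $\phi\mu^\pm$. The event $|\xi|>n^3$ has probability at most $e^{-n}$, and the integrand in (2) is at most $n^{O(1)}$. Averaging (2) over $\xi$ therefore gives
$$\mathbf E_{z\sim\lambda^\pm}H_j\big(u\cdot(z-b);\,u^\top\Sigma u\big)=O(rn^{6k}),\qquad \ell\le j\le N.\tag{3}$$
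Also, $\lambda^\pm(|z_U-z_0|>\gamma/3)\le2n^{6k}e^{-n^2/18}=o(1)$.

*Step 2: $\Sigma$ is almost positive semidefinite.* Suppose that $v=u^\top\Sigma u\le-n^{-4}$ for a unit vector $u\in E$. Since $\ell$ is even, (1) and Jensen's inequality give
$$H_\ell(x;v)=\mathbf E\,(x+\sqrt{|v|}\,g)^\ell\ge n^{-2\ell}\quad\text{for all }x.$$
This contradicts (3). Hence the operator $S=\Sigma+2n^{-4}I$ on $E$ satisfies $S\succeq n^{-4}I$.

*Step 3: both classes are dense.* Draw $z\sim\lambda^\pm$ and an independent $Z\sim\mathcal N(0,2n^{-4}I_E)$, and put
$$Y^\pm=S^{-1/2}(z_E+Z-b).$$
For a unit vector $w\in E$, write $S^{-1/2}w=cu$ with $|u|=1$. Then $c\le n^2$ and $c^2u^\top Su=1$. By (1) and (3),
$$\mathbf E\,H_j(w\cdot Y^\pm;1)=O(rn^{6k+2N})=o(1),\qquad \ell\le j\le N.$$
By Lemma 2.4, each of $Y^+$ and $Y^-$ gives probability at least $1/N$ to every ball of radius $\eta$ in the unit ball of $E$.

Define $F'(y)=f(z_0+b+S^{1/2}y)$ on $E$. The point $z_0+b+S^{1/2}Y^\pm$ equals $z_0+z_E+Z$. With probability $1-o(1)$, it is at distance less than $\gamma$ from $z$. In that case the margin condition places $Y^\pm$ in the interior of $(F')^{-1}(\pm1)$. So every ball of radius $\eta$ in the unit ball of $E$ meets the interiors of both classes of $F'$.

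Finally, identify $E$ with a subspace of $\mathbb R^k$. The function $F'\circ P_E$ belongs to $\mathcal F$ by affine invariance. Every ball of radius $\eta$ in the unit ball of $\mathbb R^k$ projects onto such a ball in $E$, so it meets the interiors of both classes of $F'\circ P_E$. This contradicts porosity. ∎

## 3 Relevant Direction Extraction with Correlational Queries

In this section we assume $|2p-1|\ge1/n$. We show that a known subspace $U\subseteq V$ either belongs to a flattening triple or can be enlarged.

For any subspace $U\subseteq\mathbb R^d$ and $\xi\in U$, put
$$\Lambda_\xi(\theta)=\mathbf E\big[y\,e^{i\xi\cdot x}e^{\theta\cdot P_{U^\perp}x}\big].$$
Define symmetric tensors $C_j$ and $R_{j,\xi}$ by the expansions
$$\log\frac{\Lambda_0(\theta)}{\Lambda_0(0)}=\sum_{j\ge1}C_j\cdot\theta^{\otimes j},\qquad \frac{\Lambda_\xi(\theta)}{\Lambda_0(\theta)}=\sum_{j\ge0}R_{j,\xi}\cdot\theta^{\otimes j}.\tag{4}$$
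Since $\Lambda_0(0)=2p-1$, we have $|\Lambda_0(\theta)/\Lambda_0(0)-1|\le1/2$ on the complex ball $|\theta|\le1/(4n)$. Both functions in (4) are therefore analytic and $O(n)$ on that ball.

If $U\subseteq V$, factorizability gives
$$\Lambda_\xi(\theta)=\widehat s_p(\xi-i\theta_E)\,\mathbf E\,e^{\theta\cdot x_W}.$$
The second factor cancels in the ratio, so the real and imaginary parts of $R_{j,\xi}$ lie in $E^{\otimes j}$. It splits off in the logarithm, so $C_j=C_j^E+C_j^W$ with real tensors $C_j^E\in E^{\otimes j}$ and $C_j^W\in W^{\otimes j}$.

**Lemma 3.1.** *Let $U\subseteq V$. Suppose that*

- *$\|C_j^E\|_F\le r^{M+1}$ for $3\le j\le M$, and*
- *$\|R_{j,\xi}\|_F\le r^{M+1}$ for $1\le j\le M$ and all $\xi\in U$ with $|\xi|\le2n^3$.*

*Then some triple $(U,b,\Sigma)$ flattens $s_p$.*

*Proof.* Take
$$b=C_1^E=\frac{\int z_E\,ds_p}{2p-1},\qquad \Sigma=2C_2^E=\frac{\int z_Ez_E^\top\,ds_p}{2p-1}-bb^\top.$$
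Both have norm at most $n^3$. Let $\theta\in E$ with $|\theta|\le2r$, and evaluate (4) at $i\theta$. By Cauchy's estimate, the terms of degree above $M$ contribute $O(\kappa)$, where $\kappa=n^{M+2}r^{M+1}$. Hence
$$\log\frac{\widehat s_p(\theta)}{\widehat s_p(0)}=Q(\theta)+O(\kappa),\qquad \frac{\widehat s_p(\xi+\theta)}{\widehat s_p(\theta)}=\frac{\widehat s_p(\xi)}{\widehat s_p(0)}+O(\kappa).$$
Since $|Q(\theta)|\le1$, it follows that $\widehat s_p(\xi+\theta)=\widehat s_p(\xi)e^{Q(\theta)}+O(\kappa)$. Finally, $\kappa=o(r^M)$. ∎

**Algorithm 2 ($\mathrm{Extend}(\widehat U)$, with tolerance $\tau$).**

1. Take a $\tau$-net, containing $0$, of $\{\xi\in\widehat U:|\xi|\le2n^3\}$. For each $\xi$ in the net and each $0\le j\le M$, query the real and imaginary parts of the entries of $\mathbf E[y\,e^{i\xi\cdot x}(P_{\widehat U^\perp}x)^{\otimes j}]$.
2. From the answers, compute symmetric estimates $\widehat C_j$ and $\widehat R_{j,\xi}$ of the tensors (4) for $\widehat U$.
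3. Collect the real and imaginary parts of all vectors obtained by fixing all but one index of some $\widehat R_{j,\xi}$.
4. For each $3\le j\le M$ and each of $n$ independent vectors $h\sim\mathcal N(0,I_d)$, collect an orthonormal eigenbasis of the matrix $\widehat C_j\cdot h^{\otimes(j-2)}$.
5. Return $\widehat U+\mathbb R\widehat u$ for every collected vector $\widehat u$.

For $\dim\widehat U\le k$, this takes $\mathrm{poly}(n,1/\tau)$ time. The analysis below also tolerates numerical errors of order $\tau$.

**Lemma 3.2.** *There is a constant $c$ such that the following holds whenever $\tau\le\alpha\le n^{-c-1}$. Let $U\subseteq V$ satisfy $\|P_{\widehat U}-P_U\|\le\alpha$, and suppose that no triple $(U,b,\Sigma)$ flattens $s_p$. Then, with probability $1-e^{-\Omega(n)}$, $\mathrm{Extend}(\widehat U)$ returns some $\widehat U'$ with $\|P_{\widehat U'}-P_{U'}\|\le n^c\alpha$, where $U'\subseteq V$ and $\dim U'=\dim U+1$.*

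*Proof.* Each $\xi\in U$ with $|\xi|\le2n^3$ is within $O(n^3\alpha)$ of a point of the net. The entries of the tensors (4) are polynomials of constant degree in the queried moments and in $1/\Lambda_0(0)$. So the algorithm has estimates of the tensors for $U$ with Frobenius error $n^{O(1)}\alpha$.

It suffices to find a collected vector whose normalization is within $n^{O(1)}\alpha$ of a unit vector $u\in E$. Since $u\perp U$, we may then take $U'=U+\mathbb Ru$. By Lemma 3.1, one of two cases occurs.

*Case 1: some $\|R_{j,\xi}\|_F>r^{M+1}$.* Fixing all but one index of $R_{j,\xi}$ in a suitable way, and taking a real or imaginary part, gives a vector in $E$ of norm at least $r^{M+1}/(2d^M)=n^{-O(1)}$. Its estimate is collected in Step 3.

*Case 2: some $\beta=\|C_j^E\|_F>r^{M+1}$ with $j\ge3$.* Since $\dim E\le k$, equivalence of norms gives a unit vector $u_0\in E$ with $|C_j^E\cdot u_0^{\otimes j}|=\Omega(\beta)$. This form is $O(\beta)$-Lipschitz on the unit sphere. So with constant probability, the direction $\bar h=h_E/|h_E|$ satisfies the same bound. In that event, $C_j^E\cdot\bar h^{\otimes(j-2)}$ has an eigenvalue $\lambda_0$ with $|\lambda_0|=\Omega(\beta)$.

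The matrix $A=C_j\cdot h^{\otimes(j-2)}$ is block diagonal with respect to $E\oplus E^\perp$. Its first block has the eigenvalue $\lambda=\lambda_0|h_E|^{j-2}$, and its second block depends only on $h_W$. The length $|h_E|$ is independent of $(\bar h,h_W)$ and lies in $[1,2]$ with constant probability. On that event, $\lambda$ has conditional density $O(1/\beta)$. Thus, with constant probability, $\lambda$ is at distance $\Omega(\beta/d)$ from the spectrum of the second block, and also $|h|\le n$. One of the $n$ trials achieves this, except with probability $e^{-\Omega(n)}$.

In that trial, the estimate of $A$ has error $\omega=n^{O(1)}\alpha$. By Weyl's inequality, it has an eigenvalue within $\omega$ of $\lambda$. A corresponding unit eigenvector $\widehat u$ satisfies $|(A-\lambda)\widehat u|\le2\omega$. Projecting onto the second block gives $|P_{E^\perp}\widehat u|=O(\omega d/\beta)=n^{O(1)}\alpha$. ∎

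## 4 Learning over the Extracted Subspace

*Proof of Theorem 1.4.* By Theorem 2.3, the exceptional priors lie in a set of measure at most $2/n\le\delta$. Fix any other prior. Run Algorithm 1 with tolerance $\tau=n^{-ck-6k-3}$, where $c$ is the constant of Lemma 3.2, and with grid cubes of side $n^{-3}$. The list has size $n^{O(1)}$, and the running time is polynomial.

Start from $U=\widehat U=\{0\}$ and $\alpha=\tau$, and apply Lemma 3.2 for as long as $U$ belongs to no flattening triple. This stops within $k$ steps, because $(V,0,0)$ flattens $s_p$. So with probability at least $1-ke^{-\Omega(n)}\ge1-\delta$, the list contains some $\widehat U$ with $\|P_{\widehat U}-P_U\|\le n^{-3}$, where $U$ belongs to a flattening triple. Since $p$ is not exceptional, $U$ is not ambiguous.

A *cell* is the set of points of norm at most $1$ whose projections onto $\widehat U$ lie in a given grid cube. There are at most $n^{4k}$ nonempty cells. For two points in one cell, the projections onto $U$ are within $(\sqrt k+2)n^{-3}\le n^{-2}$ of each other. So each cell $K$ satisfies
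$$\min\{D^+(K),D^-(K)\}<n^{-6k}.$$
Labeling $K$ by the sign of an estimate of $\sigma_p(K)$ contributes error at most $\min\{pD^+(K),(1-p)D^-(K)\}+\tau$. The hypothesis built on $\widehat U$ therefore has error at most $n^{4k}(n^{-6k}+\tau)\le2/n^2$.

Since $\mathbf E[y\,h(x)]=1-2\,\mathrm{err}(h)$ for every hypothesis $h$, the final selection loses at most $\tau$. The output has error at most $3/n^2\le\epsilon$. ∎

*Proof of Theorem 1.5.* Theorem 1.4 shows that (1) implies (2).

To see that (2) implies (3), first estimate the prior. Either a constant hypothesis has error at most $\epsilon$, or both classes have mass at least $\epsilon/2$. In the second case, SQs estimate expectations under $D^+$ and $D^-$ separately, at a polynomial cost in tolerance. We can then simulate the CSQ algorithm at a uniformly random prior in $[1/3,2/3]$, with accuracy $\epsilon/3$ and $\delta=1/12$. The error at the true prior is at most three times the error at the simulated one.

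Lemma A.2(a) shows that (3) implies (1). Lemma A.2(b) gives the last assertion. ∎

## 5 Conclusion

Under factorizable distributions, the gap between CSQ and SQ algorithms for subspace juntas can be exponential. On any given instance, however, it is confined to a small set of class priors. Outside that set, the same geometric condition governs both models.

The exponent in Theorem 1.4 depends on $k$ and $\eta$ through a compactness argument, and we have not made it explicit. Our proof also relies on factorizability to describe the state of the learner by a constant number of parameters. It remains open whether a random prior closes the gap in the distribution-free setting, even for a single margin halfspace.

## Appendix A. CSQ and SQ Lower Bounds under Factorizable Distributions

We use the hidden-subspace method of [DKS17, DKPZ21], as [DMRT25] do. Write $\mathcal N_k$ for the standard Gaussian on $\mathbb R^k$.

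**Fact A.1.** *For fixed $k$ and large $d$, there is a set $\mathcal P$ of at least $e^{d^{1/3}}$ matrices in $\mathbb R^{k\times d}$ with orthonormal rows, for which the following holds. Let $\psi\in L^2(\mathcal N_k)$ be orthogonal to all polynomials of degree less than $m$. Let $|q|\le1$ and $\tau^2\ge2d^{-m/4}\|\psi\|_2^2$. Then at most $2\|\psi\|_2^2/\tau^2$ matrices $\Pi\in\mathcal P$ satisfy $|\mathbf E_{\mathcal N_d}[q(x)\psi(\Pi x)]|>\tau$.*

*Proof.* Two random matrices with orthonormal rows satisfy $\|\Pi\Pi'^\top\|\le d^{-1/4}$, except with probability $e^{-\Omega(\sqrt d)}$. A union bound gives a set $\mathcal P$ in which all distinct pairs do. The Hermite parts of degree $j$ of $\psi\circ\Pi$ and $\psi\circ\Pi'$ have normalized correlation at most $\|\Pi\Pi'^\top\|^j$ in absolute value [DKPZ21, Lemma 2.3]. Hence $|\langle\psi\circ\Pi,\psi\circ\Pi'\rangle|\le d^{-m/4}\|\psi\|_2^2$.

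Suppose that $L$ matrices have correlation above $\tau$. Cauchy–Schwarz, applied to a signed sum of the functions $\psi\circ\Pi$, gives $L^2\tau^2\le(L+L^2d^{-m/4})\|\psi\|_2^2$. The claim follows. ∎

**Embedding.** Given $\mu^\pm$ on $\mathbb R^k$, supported within distance $\sqrt d$ of the origin, place them on the row space of $\Pi\in\mathcal P$. Let $D_W$ be the standard Gaussian on $\ker\Pi$, conditioned to have norm at most $2\sqrt d$. Then scale by $1/(3\sqrt d)$. The conditioning changes each query by $e^{-\Omega(d)}$, and the scaling does not affect query complexity.

In each proof below, we run the algorithm against the *reference oracle*. It answers as if the unscaled input were $\mathcal N_d$ and the label were independent of it, with prior $p$. We count the output $h$ as one more query. If all answers are valid for the instance given by $\Pi$, then $\mathbf E[y\,h(x)]\le|2p-1|+\tau$, so
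$$\mathrm{err}(h)\ge\min\{p,1-p\}-\tau/2.$$
It therefore suffices to show that all answers are valid for a $1-o(1)$ fraction of $\mathcal P$. Averaging over the coins covers randomized algorithms.

*Proof of Theorem 1.3.* Let $m=\lfloor d^{1/4}\rfloor$, and let $u_0,\dots,u_{2m-1}$ be equally spaced unit vectors in $\mathbb R^2$. The target is the polygon
$$\big\{z:\ u_l\cdot z\le\sqrt m\,(1+\cos(\pi/m))/2\ \text{ for all odd }l\big\}.$$
It contains $\sqrt m\,u_l$ exactly when $l$ is even. All these points are at distance at least $m^{-3/2}$ from the bounding lines.

Let $\lambda^+$ and $\lambda^-$ be uniform on the discs of radius $m^{-2}$ around the even and the odd points, respectively. An alternating sum over $2m$ equally spaced angles annihilates trigonometric polynomials of degree less than $m$. So $\lambda^+-\lambda^-$ annihilates all polynomials of degree less than $m$.

Let $\mathcal N'$ be $\mathcal N_2$ conditioned on $|z|\le\sqrt m/2$, which removes mass $e^{-m/8}$. Define $\mu^-=\lambda^-$ and $p\mu^+=(1-p)\lambda^++(2p-1)\mathcal N'$. The embedded instance has margin at least $m^{-2}/(3\sqrt d)\ge1/(3d)$, and
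$$s_p=(2p-1)\mathcal N'+(1-p)(\lambda^+-\lambda^-).$$
The density $\psi$ of the second term with respect to $\mathcal N_2$ satisfies $\|\psi\|_2^2\le e^{2m}$.

Take $\tau=1/T$. The two truncations change any CSQ by $o(\tau)$. By Fact A.1 at threshold $\tau/2$, each reference answer is invalid for at most $8e^{2m}T^2$ matrices. In total, $e^{O(d^{1/4})}=o(|\mathcal P|)$ matrices are excluded. ∎

**Lemma A.2.** *Let $\mathcal F$ be affine-invariant and fix $m$. In each case below, there are instances of margin $\Omega_m(d^{-1/2})$ and a prior $p\in[1/2,1)$, independent of $d$, with the following property. For large $d$, polynomially many queries of tolerance $d^{-m/10}$ do not suffice to reach error $(1-p)/2$ with probability $2/3$.*

*(a) The queries are SQs, and $\mathcal F$ is not porous.*

*(b) The queries are CSQs, and both classes of some $F\in\mathcal F$ have nonempty interior.*

*Proof.* Let $\Phi(z)$ be the vector of monomials of degrees $1,\dots,m$ on $\mathbb R^k$, and let $\bar\Phi$ be its Gaussian mean. A nonzero nonnegative polynomial has positive Gaussian mean, so $\bar\Phi$ is an interior point of the convex hull of $\Phi(\mathbb R^k)$. It is then interior to the hull of finitely many points $\Phi(z_i)$.

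By continuity, there is $\kappa>0$ with the following property. If each $\lambda_i$ is a probability measure on the ball $B_i$ of radius $\kappa$ around $z_i$, then every vector within $\kappa$ of $\bar\Phi$ is the moment vector of a mixture of the $\lambda_i$. Choose $R$ so that all the $B_i$ lie in the ball of radius $R$ around the origin.

(a) The class is not $(\kappa/R)$-porous. After rescaling, there is therefore an $F\in\mathcal F$ such that each $B_i$ meets the interiors of both classes. Let $\lambda_i^\pm$ be uniform on a small closed ball inside $B_i$ and inside the interior of $F^{-1}(\pm1)$. Mix them to obtain $\mu^\pm$ matching $\mathcal N_k$ in all moments of degree at most $m$. Take $p=1/2$. Apply Fact A.1 to $\psi^\pm=d\mu^\pm/d\mathcal N_k-1$, with the functions $q(\cdot,\pm1)$.

(b) After an affine change of variables, the interior of $F^{-1}(1)$ contains all the $B_i$. Let $\mu^-$ be uniform on a closed ball in the interior of $F^{-1}(-1)$. For small $t>0$, some mixture $\mu^+$ of uniform distributions on closed sub-balls of the $B_i$ matches the moments of $(1-t)\mathcal N_k+t\mu^-$ up to degree $m$. At $p=1/(1+t)$, the signed measure $s_p$ then matches $(2p-1)\mathcal N_k$. Apply Fact A.1 to $\psi=ds_p/d\mathcal N_k-(2p-1)$.

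In both cases, the $L^2$ norms and the margin before embedding are constants independent of $d$. Each query excludes only polynomially many matrices of $\mathcal P$, which proves the lemma. ∎

Since $m$ is arbitrary, Lemma A.2 rules out every fixed polynomial bound in $d$, $1/\gamma$ and $1/\epsilon$, as Theorem 1.5 requires.
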